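# Smoothed Fragmentation of Parametric Integer Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least solution of a system of parametric integer equations is a piecewise affine function of the parameters. Its number of regions, the *fragmentation*, can be exponential even for one parameter, but was found to be moderate in experiments. We ask whether high fragmentation survives noise.

Suppose that every argument of every maximum, minimum and test carries an independent random offset, of relative spread at least $1/\phi$. Let $L$ bound the *gain* of the system, that is, the amplification along acyclic evaluations. The gain is linear in the size of the system if only constants and parameters are added to unknowns. For a fixed number of parameters, we prove that the expected fragmentation, and each of its fixed moments, is polynomial in the size, $L$ and $\phi$. The system may be cyclic and discontinuous, and may have many solutions. Neither $L$ nor $\phi$ can be dropped from the bound.

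Under the same assumptions, parametric strategy iteration performs polynomially many rounds in expectation, and a list of affine pieces covering the least solution can be computed in expected polynomial time.

## 1 Introduction

A parametric program analysis reports how an invariant depends on the configuration of a program. Such a report is useful only if it distinguishes a manageable number of cases. Gawlitza, Schwarz and Seidl [1] reduce parametric interval analysis to integer equations with maxima, minima, sums and tests. Their algorithm, *parametric strategy iteration* (PSI), returns the least solution as a *region tree*. This is a decision tree over linear inequalities with affine functions at the leaves. They call the number of convex regions the *fragmentation*. Their upper bound on it is doubly exponential in the worst case, and they give the following exponential example, which they credit to Stefan Barth.

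**Example 1.** Let $y_{h+1}=p\wedge-p$ and $y'_{h+1}=p\vee-p$, where $\wedge$ is minimum and $\vee$ is maximum. For $1\le i\le h$, let
$$y_i=y_{i+1}\vee(y'_{i+1}-2^i),\qquad y'_i=y'_{i+1}\wedge(y_{i+1}+2^i).$$
For $|p|\le2^h$, the value of $y_1$ is $0$ if $p$ is even and $-1$ if $p$ is odd. ∎

In the experiments of [1], however, the fragmentation grew only moderately with the number of parameters, and the number of rounds hardly grew at all. Example 1 needs its constants to be exact. We therefore ask, in the spirit of smoothed analysis [4]: *can high fragmentation survive a small random change of the constants?*

We show that it can survive only if the system has high gain. The usual tool for such statements is an isolation argument. One deletes an unused alternative, observes that the solution does not change, and concludes that the random offset of this alternative is unlikely to produce a tie. For least solutions, the observation is false.

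**Example 2.** Consider $x=p\vee(2x\wedge b)$ for a large constant $b$. The least solution is $p$ for $p\le0$, and $b$ for $0<p\le b$. At $p=1$, the solution does not use the alternative $p$, and no comparison in it is near a tie. Yet lowering $p$ by one changes it from $b$ to $0$, and deleting the alternative changes it to $-\infty$. ∎

Instead of deleting alternatives, we fix the values of all operators that are near a tie. Guessing such a value costs one degree of freedom, whereas the tie constrains two random offsets. After the preparations in Sections 2 and 3, this gives a counting lemma (Section 4) and a bound on the expected number of rounds of PSI (Section 5).

The counting lemma controls only the first moment of the number of affine pieces. This does not suffice for the expected size of a region tree. A second, deterministic argument yields all moments, and hence our main result (Section 6): for a fixed number of parameters and independent offsets on all arguments of maxima, minima and tests, the expected fragmentation is polynomial in the size, the gain and the inverse noise level. Finally, we show how to compute the pieces (Section 7).

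## 2 Basic Concepts

Let $\overline{\mathbb Z}=\mathbb Z\cup\{-\infty,\infty\}$, where $-\infty+\infty=-\infty$. Vectors are ordered componentwise, and $\top$ is the vector whose entries are all $\infty$. There are $k\ge1$ parameters, and $p\in\mathbb Z^k$ is called a *setting*.

We call the unknowns of a system *gates*. Each gate $v$ has one equation of one of these kinds:

- *leaf:* $x_v=b$ with $b\in\overline{\mathbb Z}$, or $x_v=\pm p_i$;
- *linear:* $x_v=x_s+x_t$, or $x_v=c\cdot x_s$ with an integer $c\ge1$;
- *max* or *min:* $x_v=\bigvee_e x[e]$ or $x_v=\bigwedge_e x[e]$, where $e$ ranges over the nonempty set of *wires* of $v$;
- *test:* $x_v=0$ if $x[e]\ge0$ and $x_v=-\infty$ otherwise, where $e$ is the only wire of $v$.

Every wire $e$ belongs to one gate and has a *source* $s(e)$ and an *offset* $a_e\in\mathbb Z$. We write $x[e]=x_{s(e)}+a_e$. Every cycle of dependencies must contain a max gate. The *size* $n$ is the number of gates plus the number of wires.

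The systems of [1] take this form when every right-hand side becomes a max gate and every subexpression gets its own gate. The expression $e_1;e_2$ is the sum of $e_2$ and a test on $e_1$, and $0\cdot e$ is a test on $e+\infty$.

For a setting $p$, the right-hand sides define a monotone map $F_p$. Its least fixpoint $x^p$ is also the least vector $x$ with $F_p(x)\le x$. A subset of $\mathbb Z^k$ is *convex* if it contains all integer points of its convex hull. The *fragmentation* is the least size of a partition of $\mathbb Z^k$ into convex sets on which every entry of $x^p$ is affine or an infinite constant. It is at most the number of leaves of any region tree for $p\mapsto x^p$.

**Noise.** Let $W\ge1$ be an integer and let $\phi\ge1$. A random system is *$(W,\phi)$-smooth* if only its offsets are random and:

- its finite leaf constants lie in $[-W,W]$;
- its offsets are independent integers in $[-W,W]$, none of which takes any value with probability above $\phi/W$.

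For example, an adversary may choose for every offset an interval of at least $W/\phi$ integers, from which it is drawn uniformly. The number $W$ may be exponentially large. We call $[-W,W]^k\cap\mathbb Z^k$ the *box*.

**Gain.** A *selection* consists of a set $D$ of gates and one chosen wire for each max or min gate in $D$. Its *arcs* lead from these gates to the sources of their chosen wires, and from linear gates in $D$ to their operands. If the arcs form no cycle, we define weights as follows:

- $\omega(v)=1$ for leaves, tests and gates outside $D$;
- $\omega(v)=1+\omega(s(e))$ for a gate with chosen wire $e$;
- $\omega(v)=\omega(s)+\omega(t)$ or $c\cdot\omega(s)$ for a linear gate.

The system has *gain at most $L$*, for an integer $L\ge2$, if all weights of all acyclic selections are at most $L-1$.

Without scalar multiplications, one can take $L=2^h(n+1)$ if every simple path of arcs meets at most $h$ sums in which neither operand is a leaf or a test. Example 1 and the interval equations displayed in [1, Section 6] have $h=0$. Amplification by repeated traversal of a cycle is not counted.

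**Pieces.** Take an acyclic selection on a set $D$ which contains no infinite leaf and which no arc leaves. Give the tests in $D$ the value $0$, evaluate the other gates of $D$ along the selection, and give each gate outside $D$ one of the values $\pm\infty$. The resulting function $f$ of $p$ is a *piece*.

The *forms* of $f$ are $0$ and the finite functions among the $f_v$ and $f[e]$. Each form is $b\cdot p+b_0$ with integer coefficients, $\|b\|_1\le L$ and $|b_0|\le LW$. A set of pieces *covers* $P\subseteq\mathbb Z^k$ if for every $p\in P$ it contains some $f$ with $f(p)=x^p$.

From now on, the system is $(W,\phi)$-smooth, has size $n$ and has gain at most $L$.

## 3 Feasible Strategies

This section recasts the theory of strategy iteration of [2, 3] in the form that we need.

A *strategy* $\sigma$ assigns to each max gate one of its wires or a constant $\pm\infty$. To each test it assigns $0$ (*on*) or $-\infty$ (*off*). Making these choices in $F_p$ gives the map $F_p^\sigma$. The *initial* strategy chooses $-\infty$ everywhere.

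A wire $e$ of a max or min gate $v$ is *tight* at $\rho$ if $\rho[e]=\rho_v$ and this value is finite. The *tight graph* of $\sigma$ and $\rho$ has the gates that are finite in $\rho$ as vertices. Its arcs follow the chosen wire at max gates, all tight wires at min gates, and all operands at linear gates. We call $\sigma$ *feasible at $p$ with value $\rho$* if:

- **(F1)** $\rho=F_p^\sigma(\rho)$, and $\rho_v>-\infty$ wherever $\sigma$ chooses a wire;
- **(F2)** the tight graph is acyclic;
- **(F3)** every $z$ with $F_p(z)\wedge\rho\le z$ satisfies $\rho\le z$.

Condition (F3) says that $\rho$ is the least fixpoint of $z\mapsto F_p(z)\wedge\rho$. It implies $\rho\le F_p(\rho)$ and $\rho\le x^p$.

An *improving switch* either moves a max gate $v$ to a wire with $\rho[e]>\rho_v$, or turns on a test that is off and has $\rho[e]\ge0$. Its *profit* is $\rho[e]-\rho_v$ in the first case and $\rho[e]$ in the second. The profit may be $\infty$.

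**Lemma 1.**

1. Assume (F1) and (F2). If $F'$ arises from $F_p$ by changing each finite leaf value and each offset by at most $\gamma$, then $(F'^{\sigma})^n(\top)\le\rho+(L-1)\gamma$. In particular, $\rho$ is the greatest fixpoint of $F_p^\sigma$. Moreover, $\rho=f(p)$ for a piece $f$ whose wires are tight at $\rho$.
2. The initial strategy is feasible at every setting.
3. Improving switches at one or more gates turn a feasible strategy into a feasible strategy of strictly larger value.

*Proof.* (1) Keep one tight wire at each finite min gate. The tight graph becomes an acyclic selection, which defines $f$. By induction along it, $n$ iterations bring each finite gate to at most $\rho_v+\omega(v)\gamma$. A gate with $\rho_v=-\infty$ is either constant in $F_p^\sigma$, or is a min or linear gate with an argument $-\infty$. No cycle consists of min and linear gates. Hence these gates reach $-\infty$ within $n$ iterations.

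(2) The system $F_p^\sigma$ is acyclic, so it has a unique fixpoint $\rho$, and (F1) and (F2) hold. If $F_p(z)\wedge\rho\le z$, then $F_p^\sigma(z\wedge\rho)\le z\wedge\rho$. Hence $\rho\le z$.

(3) Let $\sigma^+$ be the new strategy. The iterates $z^0=\rho$, $z^{i+1}=F_p^{\sigma^+}(z^i)$ increase. All operators commute with limits of increasing sequences, so the limit $\rho^+>\rho$ satisfies (F1).

For a gate that is finite in $\rho^+$, let $t(v)$ be the least $i$ with $z^i_v=\rho^+_v$. Along an arc $v\to s$ of the new tight graph, $z^i_s<\rho^+_s$ implies $z^{i+1}_v<\rho^+_v$. Hence $t(s)<t(v)$ or $t(s)=t(v)=0$. On a cycle, $t$ would vanish. Then no gate of the cycle was switched, and the cycle would belong to the old tight graph. This proves (F2).

Finally, let $F_p(z)\wedge\rho^+\le z$. Then $z^0\le z$ by (F3) for $\rho$. Since $\rho\le F_p(\rho)$, we have $F_p^{\sigma^+}\le F_p$ on vectors above $\rho$. So $z^i\le z$ implies $z^{i+1}\le F_p(z)\wedge\rho^+\le z$, and (F3) follows. ∎

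A feasible strategy determines its value. Therefore every sequence of improving switches is finite, and when no switch is left, the value is $x^p$.

Next, we reduce region trees to pieces, and $\mathbb Z^k$ to a box. Call two settings *equivalent* if every two forms, of any pieces, compare in the same way at both.

**Lemma 2.** Let $k$ be fixed.

1. If $N$ pieces cover $\mathbb Z^k$, then the least solution has a region tree with $O((nN)^{2k})$ leaves. It can be built from the pieces in polynomial time.
2. Every setting is equivalent to one in $[-W',W']^k$, where $W'=3(k+1)^2(2L)^kLW$. At equivalent settings, the same sequences of switches are improving, starting from the initial strategy. The values that they produce, and the least solutions, are given by the same pieces.

*Proof.* (1) Branch on all inequalities between two forms of the given pieces. There are at most $(nN+1)^2$ of them. A region tree over $t$ inequalities has at most $\sum_{i\le k}\binom ti$ leaves [1, Lemma 1]. The conditions $F_p(f(p))\le f(p)$ and $f(p)\le f'(p)$ have constant truth values on each leaf. The least listed piece satisfying the first condition thus equals $x^p$ on the whole leaf. Emptiness tests and sample points take polynomial time in fixed dimension [6].

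(2) An equivalence class is the set of integer solutions of an integral system $Ap\le b$. Its rows satisfy $\|A_i\|_1\le2L$ and $|b_i|\le3LW$. If such a system has an integer solution, it has one with entries of absolute value at most $(k+1)\Delta$, where $\Delta$ is the largest absolute subdeterminant of $[A\ b]$ [5, Theorem 17.1]. Expansion along the last column gives $\Delta\le3(k+1)LW(2L)^k$.

Conditions (F1) and (F2) for $f(p)$, and the property of a switch to be improving, depend only on comparisons of forms. The remaining claims follow from Lemma 1 by induction on the sequence. ∎

The system is also $(W',\phi')$-smooth for $\phi'=\phi W'/W$. For fixed $k$, this number is polynomial in $\phi$ and $L$. Hence polynomial bounds proved for the box extend to $\mathbb Z^k$. In the proofs below, all settings lie in the box.

## 4 Landmarks

Put $K=54n^2L^3\phi^2$. For a *resolution* $r\ge1$ with $W\ge Kr$, define
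$$\delta=\Big\lfloor\frac W{Kr}\Big\rfloor,\qquad\tau=L\delta,\qquad B=\frac{6LW}\delta\le12LKr.$$
Cut the box at the multiples of $\delta$ into at most $(4W/\delta)^k\le(8Kr)^k$ *cubes*.

Fix a cube $Q$. Round all finite constants and all offsets up to multiples of $\delta$. Replace each leaf $\pm p_i$ by the least multiple of $\delta$ that bounds it from above on $Q$. Every number grows by at most $\delta$, and the resulting map $\overline F$ satisfies $\overline F\ge F_p$ for all $p\in Q$. We write $u\langle e\rangle=u_{s(e)}+\overline a_e$, where $\overline a_e$ is the rounded offset.

A wire $e$ of a max or min gate $v$ is *close* at $u$ if $u_v$ is finite and $|u\langle e\rangle-u_v|\le\tau$. The wire of a test is close if $|u\langle e\rangle|\le\tau$. A gate is *critical* if it is a test with a close wire, or if it has at least two close wires. Let $J(u)$ be the set of close wires of critical gates. We call $u$ a *landmark* of $Q$ if:

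- **(L1)** its finite entries are multiples of $\delta$ in $[-2LW,2LW]$, and its entries at tests are $0$ or $-\infty$;
- **(L2)** it is the least solution of the system obtained from $\overline F$ by *freezing* every critical gate $v$, that is, by replacing its equation with $x_v=u_v$.

Under (L1), an entry has at most $B$ possible values, including the infinite ones.

**Lemma 3.** For every cube, $\mathbb E\sum_u r^{|J(u)|/2}<3$, where $u$ ranges over its landmarks.

*Proof.* Fix a candidate $J$ for $J(u)$, and let $S$ be the set of gates that own its wires. Fix values $\lambda$ for these gates. A max or min gate in $S$ owns at least two wires of $J$ and has at most $B$ possible values. A test owns one wire and has $2\le\sqrt B$ possible values. So there are at most $B^{|J|/2}$ choices of $\lambda$.

Let $z$ be the least solution of $\overline F$ with $S$ frozen at $\lambda$. By (L2), $z$ is the only possible landmark with these data. It does not depend on the offsets of the wires in $J$. Condition on all other offsets. For $e\in J$ to be close at $z$, the number $\overline a_e$ must be one of at most $2L+1$ prescribed multiples of $\delta$. These events are independent, and each has probability at most $\theta=3L\delta\phi/W$.

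The expectation is therefore at most
$$\sum_J\big(\theta\sqrt{rB}\big)^{|J|}\le\big(1+\theta\sqrt{rB}\big)^n.$$
Since $\theta^2rB=54L^3\phi^2r\delta/W\le1/n^2$, this is less than $3$. ∎

We now connect landmarks with strategies. Let $u^\sigma=(\overline F^\sigma)^{nL}(\top)$. A switch is *clear* at $u$ if it moves a max gate $v$ to a wire with $u\langle e\rangle>u_v+\tau$, or turns on a test that is off and has $u\langle e\rangle>\tau$.

In the unrounded system, a wire is *$\delta$-tight* at $\rho$ if it belongs to a finite max or min gate $v$ and $|\rho[e]-\rho_v|<\delta$, or if it belongs to a test and $|\rho[e]|<\delta$.

**Lemma 4.** Let $\sigma$ be feasible at $p\in Q$ with value $\rho$, and let $u=u^\sigma$.

1. The vector $u$ is a fixpoint of $\overline F^\sigma$ and satisfies (L1). For all gates and wires,
$$\rho_v\le u_v\le\rho_v+\tau,\qquad\rho[e]\le u\langle e\rangle\le\rho[e]+\tau.$$
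2. Every clear switch is improving, with profit at least $\delta$. Every $\delta$-tight wire is close.
3. If there is no clear switch, then every improving switch uses a close wire, and $u$ is a landmark.

*Proof.* (1) The iterates of $\overline F^\sigma$ from $\top$ decrease and stay above $\rho$. By Lemma 1, they are below $\rho+(L-1)\delta$ after $n$ steps. Their finite entries are multiples of $\delta$, so they can change at most $n(L-1)$ more times. The inequalities follow. So does (L1), because the finite entries of $\rho$ have absolute value at most $(L-1)W$.

(2) Both claims follow from (1), since $\tau$ and all finite $u_v$ and $u\langle e\rangle$ are multiples of $\delta$.

(3) Consider an improving switch at a max gate $v$. Then $\rho_v<\infty$. Also $\rho_v>-\infty$, as otherwise the switch would be clear. Thus $u_v-\tau\le\rho_v<u\langle e\rangle\le u_v+\tau$. For an improving switch at a test, $0\le u\langle e\rangle\le\tau$. In both cases $e$ is close.

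Next, $u$ solves the frozen system. This needs checking only at non-critical max gates and tests.

- At a finite max gate, the chosen wire attains $u_v$. The other wires are neither close nor clear, so they lie below $u_v$.
- At a max gate with $u_v=-\infty$, any larger wire would give a clear switch.
- At a test that is off, the wire is neither close nor clear, so it is negative.
- At a max gate with $u_v=\infty$ and at a test that is on, $u_v=\rho_v\le F_p(\rho)_v\le\overline F(u)_v$, and no larger value is possible.

Let $z\le u$ be the least solution of the frozen system. Then $F_p(z)\wedge\rho\le z$: at critical gates because $\rho_v\le u_v=z_v$, and elsewhere because $F_p\le\overline F$. By (F3), $\rho\le z\le u$. So $z$ and $u$ agree at infinite entries and at tests.

For the remaining gates, we prove $z_v=u_v$ by induction along the tight graph of $\sigma$ and $\rho$. This is immediate for critical gates, leaves and linear gates. At a non-critical max gate with chosen wire $e$, we have $z_v\ge z\langle e\rangle=u\langle e\rangle=u_v$.

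At a non-critical min gate, take a wire $e$ that is tight at $\rho$. By induction, $z\langle e\rangle=u\langle e\rangle\ge u_v$. By (2), $e$ is close, so no other wire $e'$ is. Hence $z\langle e'\rangle\ge\rho[e']\ge u\langle e'\rangle-\tau>u_v$. Thus $z_v\ge u_v$. ∎

Let $j(r)$ be the largest size of $J(u)$ over all landmarks of all cubes. By Lemma 3,
$$\mathbb E\,r^{j(r)/2}\le3(8Kr)^k.\tag{1}$$
Call a feasible strategy, and its value, *$\delta$-stalled* if all improving switches have profit less than $\delta$. In particular, $x^p$ is $\delta$-stalled. Lemma 4 gives the following fact.

> $(*)$ At a $\delta$-stalled value, at most $j(r)$ wires are $\delta$-tight and belong to a test or to a gate with several $\delta$-tight wires. Hence there are at most $2^{j(r)}$ ways to choose a $\delta$-tight wire at every finite max and min gate.

## 5 Rounds of Parametric Strategy Iteration

**Lemma 5.** Let $\rho_0<\rho_1<\cdots$ be values of strategies that are feasible at $p$. At most $H(r)=nB\,2^{j(r)}$ of them are $\delta$-stalled. If $\rho_{i+1}\ge F_p(\rho_i)$ for all $i$, then the whole sequence has at most $H(r)$ members.

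*Proof.* Group the members by rounding their entries down to multiples of $\delta$. The rounded vectors form a chain, so there are at most $nB$ groups.

Let $\rho$ be the first $\delta$-stalled member of a group, and let $\rho'\ge\rho$ lie in the same group. They have the same infinite entries, and $0\le\rho'_v-\rho_v<\delta$ elsewhere. So every wire that is tight at $\rho'$ is $\delta$-tight at $\rho$. By Lemma 1(1), $\rho'$ is determined by a selection of such wires. By $(*)$, there are at most $2^{j(r)}$ such members $\rho'$.

If $\rho_{i+1}\ge F_p(\rho_i)$ throughout, a member that is not $\delta$-stalled is the last of its group. Then every group is a singleton or starts with a $\delta$-stalled member. ∎

At each setting, PSI performs ordinary strategy iteration [1, proof of Theorem 1]. A round moves every improvable unknown to a best alternative and computes the greatest solution of the selected system.

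In our terms, these are improving switches at max gates. An alternative of value above $-\infty$ has all its tests on, and they continue to hold at larger vectors. So the greatest solution gives the unknowns the value from Lemma 1. Afterwards, we repeatedly turn on the tests that have come to hold. They lie in unselected alternatives and do not affect the unknowns.

Thus the assignments of PSI, extended to all subexpressions, are values of feasible strategies. They satisfy $\rho_{i+1}\ge F_p(\rho_i)$, because best alternatives are chosen. We obtain:

**Theorem 1.** Suppose that a system in the format of [1] translates into a $(W,\phi)$-smooth system of size $n$ and gain at most $L$. If the parameters are restricted to the box, the expected number of rounds of PSI is $O(16^kn^5L^7\phi^4)$. Without this restriction, it is polynomial in $n$, $L$ and $\phi$ for every fixed $k$.

*Proof.* Take $r=4^k$. If $W<Kr$, every increasing sequence of values has $O(nLW)=O(4^knLK)$ members. Otherwise, Lemma 5 bounds the number of rounds by $H(r)$, simultaneously for all settings. By (1) and Jensen's inequality,
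$$\mathbb E\,2^{j(r)}\le\big(\mathbb E\,2^{kj(r)}\big)^{1/k}\le24K4^k.$$
Hence $\mathbb E\,H(r)\le288\cdot16^knLK^2$. The last claim follows from Lemma 2(2). ∎

On the box, the degree of this bound does not depend on the number of parameters.

## 6 Fragmentation

To apply Lemma 2(1), we need higher moments of the number of pieces. Lemma 3 does not supply them, because different landmarks constrain the same offsets. We therefore compare the least solutions at nearby settings directly.

Fix a resolution $r$ and put $j=j(r)$. Let $P$ be a set of settings whose coordinates pairwise differ by at most $\gamma$, where $2nL^2\gamma<\delta$. Put $\varepsilon=L\gamma$.

For each $p\in P$, fix a *run*. It starts from the initial strategy and repeatedly makes one improving switch of largest profit, until the value is $x^p$. Assume that every run contains at most $H$ strategies that are $\delta$-stalled.

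A *loop* is a selection which no arc leaves and which has a *root*. A root is a gate that lies on a cycle and from which all gates of the selection are reachable. An *obstacle* of $p$ is one of the following:

- a test whose wire satisfies $-\delta<x^p[e]<0$;
- a loop whose gates are finite in $x^p$, whose wires are $\delta$-tight at $x^p$, and whose wires at min gates are tight at $x^p$.

Every setting has at most $j2^j$ obstacles. Indeed, consider a cycle through the root of such a loop. It contains a max gate with two $\delta$-tight wires, since otherwise it would lie in the tight graph of the last strategy of the run. That gate is a root too. A loop is determined by a root and the choices of wires, so the bound follows from $(*)$.

**Lemma 6.** For every $p'\in P$ there is a set $\Phi(p')$ of at most $n+H2^j$ tests and loops with the following property. For every $p\in P$, either $x^{p'}\le x^p+\varepsilon$, or $\Phi(p')$ contains an obstacle of $p$ that is not an obstacle of $p'$.

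*Proof.* Let $\Phi(p')$ contain all tests. For each $\delta$-stalled strategy in the run of $p'$, other than the last, add all loops that are rooted at the gate switched next and whose wires are $\delta$-tight at the current value. The size bound follows from $(*)$.

Put $x=x^p$, and fix at every min gate $w$ a wire with $x[e]=x_w$. Consider a strategy $\sigma$ of the run of $p'$, with value $\rho$, and suppose that every test that is on in $\sigma$ has value $0$ in $x$. Then $x_w=-\infty$ implies $\rho_w=-\infty$. To see this, apply (F3) to the vector that is $-\infty$ where $x$ is $-\infty$, and $\infty$ elsewhere.

Hence $x$ is finite on the set
$$D(\sigma)=\{w:\rho_w>-\infty,\ x_w<\infty\}.$$
Let $\Gamma(\sigma)$ be the selection on $D(\sigma)$ that follows $\sigma$ at max gates and the fixed wires at min gates. No arc leaves $D(\sigma)$. Call $\sigma$ *dominated* if it satisfies the above condition on tests and $\Gamma(\sigma)$ is acyclic.

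Every chosen wire $e$ of a gate $w$ in $\Gamma(\sigma)$ satisfies $\rho_w\le\rho[e]$ and $x_w\ge x[e]$. For a dominated strategy, induction therefore gives $\rho_w\le x_w+\omega(w)\gamma$ on $D(\sigma)$. Thus $\rho\le x+\varepsilon$.

The initial strategy is dominated. If the last strategy is dominated, then $x^{p'}\le x+\varepsilon$. Otherwise, let $\sigma^+$ be the first strategy that is not dominated. It arises from a dominated $\sigma$, of value $\rho$, by a switch at a gate $v$ with wire $e$.

*Case 1: $v$ is a test and $x_v=-\infty$.* Then $0\le\rho[e]\le x[e]+\varepsilon$ and $x[e]<0$. So $v$ is an obstacle of $p$. It is not an obstacle of $p'$, because $x^{p'}[e]\ge\rho[e]\ge0$.

*Case 2: otherwise.* Then $\sigma^+$ satisfies the condition on tests, so $\Gamma(\sigma^+)$ has a cycle. This cycle contains a max gate. The source of its chosen wire is above $-\infty$ in $\rho$, by (F1) or because the switch is improving. This property propagates along arcs. Hence all gates reachable from the cycle lie in $D(\sigma)$.

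Since $\Gamma(\sigma)$ is acyclic, $v$ is a max gate on the cycle. Let $R$ be the part of $\Gamma(\sigma^+)$ reachable from $v$. It is a loop, all its cycles pass through $v$, and both $\rho$ and $x$ are finite on it.

Let $y$ be a solution, at any setting, that is finite on $R$, and put $\Delta=y-\rho$. For a max or min gate $w$ of $R$ with chosen wire $e_w$, put
$$\xi_w=y_w-y[e_w],\qquad\eta_w=\rho[e_w]-\rho_w.$$
Then $\Delta_w=\Delta_{s(e_w)}+\xi_w+\eta_w$. At linear gates, $\Delta$ satisfies the linear equation, and at tests it vanishes. Unfolding $R$ from $v$ until $v$ is met again gives
$$\Delta_v=\alpha\Delta_v+\sum_w\alpha_w(\xi_w+\eta_w)+\sum_\ell\alpha_\ell\Delta_\ell.\tag{2}$$
Here $w$ ranges over the max and min gates of $R$, and $\ell$ over its leaves. All coefficients are positive integers. We have $\alpha+\sum_\ell\alpha_\ell\le L$, by the gain bound for $R$ without $v$. Moreover, all $\eta_w\ge0$, and $\eta_v>0$ is the profit of the switch.

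First take $y=x$. Then all $\xi_w\ge0$ and $\Delta\ge-\varepsilon$. By (2),
$$\sum_w(\xi_w+\eta_w)\le L\varepsilon<\delta.$$
So $R$ is an obstacle of $p$, and its wires are $\delta$-tight at $\rho$. The largest profit at $\sigma$ is $\eta_v<\delta$, so $\sigma$ is $\delta$-stalled. Hence $R\in\Phi(p')$.

If $R$ were an obstacle of $p'$, we could take $y=x^{p'}$. Again all $\xi_w\ge0$, but now $\Delta\ge0$. Then (2) gives $\Delta_v\ge\Delta_v+\eta_v$, a contradiction. ∎

**Lemma 7.** The set $P$ is covered by at most $2^j(n+1+H2^j)^{j2^j}$ pieces.

*Proof.* Let $N_i$ be the largest number of pieces needed to cover a subset of $P$ whose members have $i$ obstacles in common. Then $N_i=0$ for $i>j2^j$.

In a nonempty such subset, choose $p'$ as follows. First maximize the number of entries $\infty$ in $x^{p'}$ minus the number of entries $-\infty$. Subject to this, maximize the sum of the finite entries.

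Suppose that a member $p$ satisfies $x^{p'}\le x^p+\varepsilon$. By the choice of $p'$, both vectors have the same infinite entries, and their finite entries differ by at most $n\varepsilon$. Since $2n\varepsilon<\delta$, every wire that is tight at $x^p$ is $\delta$-tight at $x^{p'}$. By Lemma 1(1) and $(*)$, at most $2^j$ pieces cover all these members.

By Lemma 6, every other member has an obstacle in $\Phi(p')$ that $p'$ does not have. It is therefore not one of the $i$ common obstacles. Grouping these members by that obstacle gives
$$N_i\le2^j+(n+H2^j)N_{i+1}.$$
The bound on $N_0$ follows. ∎

We now use two resolutions. A fixed one bounds $H$, and a finer, random one makes $j$ constant. This gives our main result.

**Theorem 2.** Consider a $(W,\phi)$-smooth system of size $n$ and gain at most $L$ with $k$ parameters.

1. The least number $N$ of pieces covering the box satisfies $\mathbb E\,N\le3(32K)^k$, where $K=54n^2L^3\phi^2$.
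2. Let $T$ be the least number of leaves of a region tree for the least solution on all of $\mathbb Z^k$. For fixed integers $k,q\ge1$, the moment $\mathbb E\,T^q$ is bounded by a polynomial in $n$, $L$ and $\phi$ that does not depend on $W$. The same holds for the fragmentation.

*Proof.* (1) If $W<4K$, the box has at most $(9K)^k$ points. Otherwise, take $r=4$. For a setting $p$, consider a feasible strategy of value $x^p$. By Lemmas 1 and 4, it yields a landmark $u$ with the same infinite entries, and $x^p$ is given by a selection of wires that are close at $u$. A landmark has at most $2^{|J(u)|}$ such selections. Now sum Lemma 3 over the cubes.

(2) By Lemma 2, it suffices to bound $\mathbb E\,N^q$ by a polynomial for every fixed $q$. Define the constants
$$j_0=2(2qk+k+1),\qquad g=j_02^{j_0},\qquad r_0=16^{qg}.$$
If $W<Kr_0$, the box has polynomially many points. Otherwise, put $H=H(r_0)$. By (1),
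$$\mathbb E\,H^{2qg}\le(12nLKr_0)^{2qg}\cdot3(8Kr_0)^k.$$

Let $r^*$ be the least $r\in\{r_0,2r_0,4r_0,\dots\}$ for which $W<Kr$ or $j(r)\le j_0$. For $r$ in this set, (1) and Markov's inequality give
$$\Pr[r^*>r]\le3(8Kr)^kr^{-j_0/2}=3(8K)^kr^{-2qk-1}.$$
Summing over these $r$ yields $\mathbb E\,(r^*)^{2qk}=O(K^k)$.

We claim that always
$$N\le(13nL^2Kr^*)^k\cdot2^{j_0}(n+1+H2^{j_0})^g.\tag{3}$$
If $W<Kr^*$, the first factor already bounds the number of points in the box. Otherwise, let $\delta$ belong to the resolution $r^*$, and put $\gamma=\lceil\delta/(2nL^2)\rceil-1$. Since $W/\delta\le2Kr^*$, the box splits into at most $(13nL^2Kr^*)^k$ sets of diameter at most $\gamma$. A strategy that is stalled at resolution $r^*$ is also stalled at resolution $r_0$. By Lemma 5, every run contains at most $H$ such strategies. Lemma 7 now gives (3).

Finally, raise (3) to the power $q$ and apply the Cauchy–Schwarz inequality with the two moment bounds above. ∎

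The dependence on both $\phi$ and $L$ is necessary.

**Example 3.** Take $k$ copies of Example 1, one for each parameter. This system has size $O(kh)$ and gain $O(h)$. It is $(W,\phi)$-smooth with deterministic offsets and $W=\phi=2^h$.

A convex subset of the box with more than $2^k$ points contains two points that are congruent modulo $2$, and hence their midpoint. So it contains three consecutive lattice points of a line. Their common difference has an odd coordinate, and the corresponding copy of $y_1$ is not affine on them. The fragmentation is therefore at least $(2W+1)^k/2^k>\phi^k$. ∎

**Example 4.** Let $t=3^h$, $y_0=p$ and $y'_0=-p$. For $0\le i<h$, let
$$y_{i+1}=9t+3\big((y_i+a)\wedge(y'_i+a')\big),\qquad y'_{i+1}=3\big((y_i+a'')\vee(y'_i+a''')\big),$$
with fresh offsets drawn uniformly from $\{0,\dots,t\}$ at each level. Here $n=O(h)$, $W=9t$, $\phi=9$ and $L=3^{h+1}$.

View $d_i=y_i-y'_i$ as a continuous function of a real $p$. For all offsets,
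$$6t-3|d_i|\le d_{i+1}\le12t-3|d_i|.$$
So $d_{i+1}\ge6t$ where $d_i=0$, and $d_{i+1}\le-6t$ where $|d_i|\ge6t$. Start with the points $p=\pm3t$, and at each level insert a zero between neighbouring points. This gives $2^h+1$ points at which $d_h$ alternates in sign and $|d_h|\ge6t$.

The Lipschitz constant of $d_h$ is at most $2t$, so rounding these points to integers preserves the signs. An interval on which $d_h$ is affine contains at most two of them. The fragmentation thus always exceeds $2^{h-1}=L^{\log_32}/4$. ∎

## 7 Computing the Pieces

Theorems 1 and 2 do not bound the trees that PSI builds in its intermediate rounds. We therefore compute the pieces by a variant which branches only at landmarks.

A strategy is *compatible* with a landmark $u$ if it chooses a close wire at every finite max gate, and the constant $u_v$ at every infinite max gate and every non-critical test. There are at most $2^{|J(u)|}$ such strategies. Take $r=4$ and run the following algorithm for each cube.

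```
climb(σ):
    loop
        u = u^σ
        if u is not a fixpoint of the rounded system for σ,
           or u violates (L1): return
        if there is a clear switch: apply it to σ
        else: record u if it is a new landmark; return

climb(initial strategy)
for each landmark u, once it has been recorded:
    call climb(σ) for each σ compatible with u
    for each acyclic selection of close wires on the finite gates of u:
        output its piece, with the infinite entries of u
```

**Theorem 3.** Let $k$ be fixed, and consider a $(W,\phi)$-smooth system of size $n$ and gain at most $L$, where $W$, $\phi$ and $L$ are given. A list of pieces covering $\mathbb Z^k$ can be computed in expected time polynomial in $n$, $L$, $\phi$ and $\log W$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, a region tree for the least solution is obtained in time polynomial in these quantities and $1/\beta$. Both outputs are correct for every outcome of the offsets.

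*Proof.* By Lemma 2(2), it suffices to cover the box. If $W<4K$, we solve each setting separately with $O(nLW)$ switches. Otherwise, we use the algorithm above.

*Correctness.* Fix $p$ in the current cube, and suppose that `climb` is called with a strategy that is feasible at $p$. This holds for the first call. By Lemmas 1 and 4, the call ends with a feasible strategy $\sigma$ for which $u^\sigma$ is a recorded landmark. If $\sigma$ has no improving switch at $p$, its value is $x^p$. The tight wires are close, so a piece with $f(p)=x^p$ is output.

Otherwise, let $\sigma$ choose the constant $\infty$ at all max gates of value $\infty$. This preserves feasibility and the value. Then make an improving switch. By Lemma 4(3), the result is compatible with the landmark. So `climb` is also called with a feasible strategy of strictly larger value. As there are finitely many strategies, $x^p$ is eventually reached.

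*Time.* Within `climb`, a clear switch to $\sigma'$ gives $u<\overline F^{\sigma'}(u)\le u^{\sigma'}$. By (L1), a call therefore makes $O(nB)$ passes. Condition (L2) can be checked by strategy iteration on the frozen system. Its finite values are multiples of $\delta$ of absolute value at most $2L^2W$, so $O(nLB)$ switches suffice.

Thus a cube costs a polynomial times $1+\sum_u2^{|J(u)|}$. By Lemma 3, the expected total time is polynomial. The claim on region trees follows from Markov's inequality and Lemma 2(1). ∎

## 8 Related Work

Parametric integer equations, PSI, region trees and fragmentation are due to Gawlitza, Schwarz and Seidl [1]. Their running time bound is stated in terms of the numbers of strategies and inequalities encountered. Lemma 1 adapts the analysis of Gawlitza and Seidl [2, 3]; see [19] for a recent account. For one-parameter mean-payoff games arising in tropical optimization, Gaubert, Katz and Sergeev [12] find all linear pieces in pseudo-polynomial time. Faster algorithms for a single game, such as [20], do not reduce the size of a parametric result.

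The closest smoothed results concern deterministic mean-payoff and discounted games. Loff and Skomra proved polynomial running time with high probability, first for ergodic graphs [7] and then for all graphs [8]. Asadi, Chatterjee and Luo [9] obtained polynomial expected time. These works treat one instance without parameters, and their operators are nonexpansive. Loff and Skomra [7, Section 1.6] suggest that for random payoffs, the value might have few break points as a function of one free payoff. Theorem 2 is a statement of this kind for least solutions of integer equations, with any fixed number of parameters and with expansive operators and tests.

For acyclic, continuous systems, expected numbers of regions have been studied in the theory of neural networks. Hanin and Rolnick [10] bound them for ReLU networks in terms of gradients and bias densities. Tseran and Montúfar [11] treat maxout networks. Our $L$ and $\phi$ play the roles of these two quantities. Their arguments use that the input of a unit does not depend on its own bias, which fails in the presence of cycles. Example 4 is a noise-tolerant form of the well-known iterated tent map; see, e.g., [18].

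Lemma 3 follows a pattern familiar from the isolation lemma [13], from Beier and Vöcking [14], and from the witness technique of Moitra and O'Donnell [15]: an object is reconstructed without looking at the random numbers that make it unlikely. What is specific here is the reconstruction by freezing, and the use of two offsets to pay for one frozen value. Higher moments were studied for Pareto sets by Röglin and Teng [16] and by Brunsch and Röglin [17]. We obtain them by a different route, through obstacles.

## 9 Conclusion

For a fixed number of parameters, exponential fragmentation needs either very precise offsets or very high gain. When gain and inverse noise level are polynomial, the least solution has a region tree of polynomial expected size, and PSI makes polynomially many rounds in expectation.

The model perturbs every argument of every maximum, minimum and test. This includes arguments for which the program text has no constant. We do not know whether perturbing only the constants of the program suffices. The degree obtained in Theorem 2(2) is exponential in $k^2q$ and is probably far from optimal. It also remains open whether the intermediate trees of PSI stay small, and whether a region tree can be built in polynomial time in expectation rather than with high probability.
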